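# ORDER-OPTIMAL HESSIAN-FREE ERROR COMPENSATION FOR INCREMENTAL GRADIENT METHODS ON QUADRATICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On quadratic problems, error compensation that uses the Hessians keeps a compressed gradient method within $\gamma\epsilon$ of its uncompressed version. Here $\gamma$ is the step-size and $\epsilon$ bounds the compression error. We ask what is lost without the Hessians when the method cycles through $m$ quadratics with curvature in $[\mu,L]$ and $\gamma\le 1/L$. For deterministic rules that observe function values and gradients only at the iterates, the best worst-case distance in high dimension is
$$\Theta\big(\gamma\epsilon\,(1+\min\{\sqrt{\kappa},\ \gamma Lm\})\big),\qquad \kappa=L/\mu .$$
The lower bound already holds for the rounding quantizer. The bound independent of $\kappa$ is attained by feeding back three past errors. We also prove that linear rules with scalar coefficients need exactly $m+1$ memory vectors for a bound independent of both $\kappa$ and the dimension.

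**Index Terms**— Quadratic optimization, quantization, error compensation, incremental gradient methods, lower bounds.

## 1. INTRODUCTION

Gradient compression saves communication in distributed optimization, but its errors build up along directions of low curvature. Error compensation counters this by feeding past errors into later messages [1, 2]. Khirirat, Magnússon and Johansson [3] showed that weighting the memory by $I-\gamma A$, where $A$ is the Hessian, reduces the residual of gradient descent on quadratics from $\epsilon/\mu$ to $\gamma\epsilon$. They applied the same idea to the incremental gradient method, using every component Hessian. Their later paper [4] observes that a memory vector with a scalar weight still accumulates errors, and attributes the improvement to second-order information.

The known Hessian-free guarantees are weaker. For stochastic methods with bounded compression errors, classical compensation contributes $O(L\gamma^2\epsilon^2)$ to the objective gap [5, 6], which corresponds to a distance $O(\sqrt\kappa\,\gamma\epsilon)$. Differential quantization [7] avoids the loss by evaluating gradients on the uncompressed trajectory. That option is unavailable when gradients can only be measured at the decision actually applied. The tight analyses in [8] concern contractive compressors, and the per-component memory in [9] concerns unbiased ones. These works do not determine whether the Hessians are necessary.

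This paper answers that question, up to absolute constants, for deterministic compensation of the cyclic incremental method on strongly convex quadratics. We give a Hessian-free rule with error at most $7(1+\gamma Lm)\gamma\epsilon$, whatever the condition number. We then prove that the better of this rule and classical compensation is order-optimal in high dimension, even against nonlinear rules with unlimited memory. Finally, we find how much memory a linear rule needs to remove the condition number. The proofs are in the appendices.

### 1.1. Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_*$ for the nuclear norm, and $\mathbf 1$ for the all-ones vector. Throughout, $0<\mu<L$, $0<\gamma\le1/L$, and
$$\kappa=L/\mu,\qquad \eta=\gamma L,\qquad h=\gamma Lm,\qquad \rho=1-\gamma\mu .$$
A symmetric matrix $A$ is *admissible* if $\mu I\preceq A\preceq LI$. Vectors with negative time index are zero.

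## 2. COMPRESSION

We use the compressors of [3].

**Definition 1.** *A map $Q:\mathbb R^d\to\mathbb R^d$ is a* bounded error compressor *(BEC) with accuracy $\epsilon$ if $\|Q(v)-v\|\le\epsilon$ for all $v$. The* rounding quantizer *maps $v$ to a nearest point of $\Delta\mathbb Z^d$. It is a BEC with $\epsilon=\Delta\sqrt d/2$.*

The problem is
$$\underset{x\in\mathbb R^d}{\text{minimize}}\quad\sum_{i=0}^{m-1}f_i(x),\qquad f_i(x)=\tfrac12x^TA_ix+b_i^Tx,\tag{1}$$
with admissible $A_i$ and minimizer $x^\star$. Component indices are read modulo $m$. An *instance* is such a problem together with an initial point $x_0$.

The incremental gradient method (IGM) is $y_{t+1}=y_t-\gamma\nabla f_t(y_t)$ with $y_0=x_0$. Its compressed version adds a correction $u_t$ and incurs a compression error $c_t$:
$$v_t=\nabla f_t(x_t)+u_t,\qquad x_{t+1}=x_t-\gamma Q(v_t),\qquad c_t=Q(v_t)-v_t.\tag{2}$$
With $e_t=u_t+c_t$, the *tracking error* $z_t=x_t-y_t$ obeys
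$$z_{t+1}=(I-\gamma A_t)z_t-\gamma e_t,\qquad z_0=0.\tag{3}$$
The Hessian-aided rule of [3], run without memory resets, is $u_t=-(I-\gamma A_t)c_{t-1}$. It gives $z_t=-\gamma c_{t-1}$, so our benchmark is $\gamma\epsilon$.

**Definition 2.** *A rule is* Hessian-free *if $u_t$ is a deterministic function of $t$, $(x_s,f_s(x_s),\nabla f_s(x_s))_{s\le t}$ and $(c_s)_{s<t}$. This function may depend on $m,\gamma,\mu,L,d$ and $Q$. The rule is* error-driven *if it uses only $t$ and $(c_s)_{s<t}$, and depends on $Q$ only through $\epsilon$.*

## 3. COMPRESSED GD

Gradient descent (GD), the case $m=1$, shows how extra memory can replace the Hessian. Take $u_t=-2c_{t-1}+c_{t-2}$. This is the second-order filter of sigma-delta modulation [10]; two past errors are also used in [11] for variance-reduced methods. With $H=\gamma A_0$, recursion (3) gives
$$z_{t+1}=-\gamma\Big(c_t-(I+H)c_{t-1}+\sum_{j\ge0}H^2(I-H)^jc_{t-2-j}\Big).$$
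Since $\binom{j+2}{2}\lambda^2(1-\lambda)^j\le1$ on $[0,1]$, we obtain $\|z_t\|\le5\gamma\epsilon$.

This argument diagonalizes a single Hessian, and its conclusion fails for IGM. By Theorem 3 below, the same rule has worst-case error $\Omega(\sqrt\kappa\,\gamma\epsilon)$ for every fixed $m\ge3$.

## 4. COMPRESSED IGM

Consider three error-driven rules:
$$u_t=-c_{t-1},\tag{4}$$
$$u_t=-c_{t-m},\tag{5}$$
$$u_t=-c_{t-1}-c_{t-m}+c_{t-m-1}.\tag{6}$$
Rule (4) is classical compensation, with one memory passed between the components. In (5), each component corrects its own error at its next visit. Rule (6) composes these two filters. Matching a delay to a period is a standard idea in repetitive control [12].

**Theorem 1.** *For every instance of (1), every BEC and every $t$, the iterates (2) satisfy*
$$\frac{\|x_t-y_t\|}{\gamma\epsilon}\le\begin{cases}1+2\sqrt\kappa&\text{under (4)},\\ 5m(1+h)\,\lceil\log_2(1+\kappa/h)\rceil^{1/2}&\text{under (5)},\\ 7(1+h)&\text{under (6)}.\end{cases}$$

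The first bound is a cyclic analogue of the known guarantees. The third contains neither $\kappa$ nor $d$. If $\|\nabla f_i(x^\star)\|\le\sigma$, then $\|y_{t+1}-x^\star\|\le\rho\|y_t-x^\star\|+\gamma\sigma$, so (6) yields
$$\|x_t-x^\star\|\le\rho^t\|x_0-x^\star\|+\sigma/\mu+7(1+\gamma Lm)\gamma\epsilon .$$
For comparison, the method in [3, Theorem 4] uses Hessians but resets its memory in every cycle. The compression term in that theorem is $\gamma\epsilon/(1-\rho^m)\ge\gamma\epsilon\kappa/h$.

Our main result shows that no Hessian-free rule improves on the better of (4) and (6) by more than a constant.

**Theorem 2.** *Let $\Phi=1+\min\{\sqrt\kappa,\gamma Lm\}$. There is $d_0=d_0(m,\gamma,\mu,L)$ such that the following hold for $d\ge d_0$.*

*(a) Let $Q$ be the rounding quantizer. For every Hessian-free rule, there are an instance with all $b_i=0$ and a time $t$ such that*
$$\|x_t-y_t\|\ge10^{-3}\,\Phi\,\gamma\epsilon .$$

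*(b) For every $\epsilon>0$ and every error-driven rule, there are a BEC with accuracy $\epsilon$ and an instance with all $b_i=0$ such that*
$$\limsup_{t\to\infty}\|x_t-x^\star\|\ge10^{-3}\,\Phi\,\gamma\epsilon .$$

Thus the Hessians are worth a factor $\Theta(\Phi)$. This factor is at most $14$ when $\gamma\le1/(mL)$, and has order $\min\{\sqrt\kappa,m\}$ when $\gamma=1/L$.

Part (a) covers rules that estimate curvature from past gradients, and its instance has a distant initial point. Part (b) shows that, for error-driven rules, the loss is a permanent residual even when all components share a minimizer.

## 5. MEMORY REQUIREMENTS

Rule (6) stores $m+1$ vectors, whereas the Hessian-aided rule stores one. We now show that linear rules cannot avoid this cost.

**Definition 3.** *A* linear rule with $r$ memory vectors *has the form*
$$u_t=M_tp_t,\qquad M_{t+1}=M_tF_t+c_tq_t^T,\qquad M_0=0\in\mathbb R^{d\times r},$$
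*where $p_t,q_t\in\mathbb R^r$ and $F_t\in\mathbb R^{r\times r}$ depend only on $t,m,\gamma,\mu,L$. It is* untuned *if these coefficients are $m$-periodic and independent of $\mu$. Its* gain *$R$ is the supremum of $\|x_t-y_t\|/(\gamma\epsilon)$ over all dimensions, instances, BECs and times.*

**Theorem 3.** *Fix $m,\gamma,L$ and let $\kappa\to\infty$.*

*(a) The smallest order of gain attained by an untuned rule with $r$ memory vectors is*
$$\sqrt\kappa\ \text{ if }1\le r<m,\qquad\sqrt{\log\kappa}\ \text{ if }r=m,\qquad 1\ \text{ if }r>m.$$

*(b) Let $R_r$ be the infimum of the gain over all linear rules with $r$ memory vectors. For constants $c,C>0$ depending only on $m$ and $\eta$, and all large $\kappa$,*
$$c\,\kappa^{\frac{m-r}{2m}}\le R_r\le C\,\kappa^{\frac{m-r+2}{2m}}\qquad(1\le r<m),$$
$$R_m\ge c\,(\log\kappa)^{\frac1{2m+2}},\qquad R_{m+1}\le7(1+h).$$

In both classes, $m+1$ vectors are necessary and sufficient for bounded gain. Rules (4), (5) and (6) attain the three orders in (a). Below the threshold, tuning helps: part (b) gives a polynomial trade-off between memory and accuracy that is tight to within two vectors.

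For $m=1$, the order $\sqrt{\log\kappa}$ in (a) corresponds, through identity (7) below, to the path length of GD on quadratics found in [13].

## 6. CONCLUSIONS

For cyclic IGM on high-dimensional strongly convex quadratics, deterministic compensation without Hessians loses a factor $\Theta(1+\min\{\sqrt\kappa,\gamma Lm\})$ in tracking accuracy. A linear rule can remove the condition number exactly when it has more memory vectors than there are components. We have not optimized the constants or closed the two-vector gap in Theorem 3(b). Randomized rules, random orders and non-quadratic losses are not covered.

## APPENDIX A. PROOF OF THEOREM 1

A *trajectory* is a sequence $w_{j+1}=(I-H_j)w_j$, $j\ge0$, where $H_{j+m}=H_j$ and each $H_j/\gamma$ is admissible. Unrolling (3) with $H_j=\gamma A_{N-1-j}$ gives
$$\langle z_N,w_0\rangle=-\gamma\sum_{j=0}^{N-1}\langle e_{N-1-j},w_j\rangle.\tag{7}$$
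For each $N$, every trajectory arises in this way from some admissible Hessians.

Put $\mathcal D_j=\langle H_jw_j,w_j\rangle$. Since $H_j^2\preceq\eta H_j\preceq H_j$,
$$\|w_{j+1}-w_j\|^2\le\eta\mathcal D_j,\qquad \mathcal D_j\le\|w_j\|^2-\|w_{j+1}\|^2.\tag{8}$$
By Cauchy–Schwarz, the length of $k$ consecutive cycles satisfies
$$\sum_{i=j}^{j+km-1}\|w_{i+1}-w_i\|\le\sqrt{kh}\,\big(\|w_j\|^2-\|w_{j+km}\|^2\big)^{1/2}.\tag{9}$$

Let $T=(I-H_{m-1})\cdots(I-H_0)$. For products of projections, decay of $T^k(I-T)$ at rate $1/k$ is known through numerical ranges [14, 15]. We need the following version, which tracks the step-size.

**Lemma 1.** *For all $w$ and $k\ge0$,*
$$\|T^k(I-T)w\|\le\frac{1+h}{k+1}\big(\|w\|^2-\|T^{k+1}w\|^2\big)^{1/2}.$$

*Proof.* Define $D(w)^2=\|w\|^2-\|Tw\|^2$ and $D'(v)^2=\|v\|^2-\|T^Tv\|^2$. Start a trajectory at $w_0=w$. Run a second one backwards by $v_m=v$ and $v_j=(I-H_j)v_{j+1}$, so that $v_0=T^Tv$. Then
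$$\langle(I-T)w,v\rangle=\sum_{j<m}\langle H_jw_j,v_{j+1}\rangle+\sum_{j<m}\langle H_jw_j,v-v_{j+1}\rangle .$$
By Cauchy–Schwarz for the forms $H_j$ and by (8), the first sum is at most $D(w)D'(v)$. The second is at most the product of the two path lengths, hence at most $hD(w)D'(v)$ by (9). Therefore
$$(k+1)\langle T^k(I-T)w,v\rangle=\sum_{i=0}^k\langle(I-T)T^iw,(T^T)^{k-i}v\rangle\le(1+h)\sum_{i=0}^kD(T^iw)\,D'((T^T)^{k-i}v).$$
Apply Cauchy–Schwarz once more. Both sums of squares telescope, and maximizing over $\|v\|=1$ proves the claim. ∎

We now prove the theorem for any sequence with $\|c_t\|\le\epsilon$. Let $\|w_0\|=1$ and $\delta_j=w_j-w_{j-1}$. Collecting the terms of each $c_t$ in (7), it suffices to bound
$$\sum_{j\ge0}\|\delta_j\|,\qquad\sum_{j\ge0}\|w_j-w_{j-m}\|,\qquad\sum_{j\ge0}\|\delta_j-\delta_{j-m}\|$$
for (4), (5) and (6), respectively. By periodicity, $w'_j=w_{j+m}-w_j$, $j\geq 0$, is also a trajectory. The numbers $a_k=\|w'_{km}\|=\|T^k(I-T)w_0\|$ are nonincreasing.

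*Rule (4).* From (8) and $\mathcal D_j\ge\gamma\mu\|w_j\|^2$,
$$\|\delta_{j+1}\|\,\|w_j\|\le\sqrt\kappa\,\mathcal D_j\le2\sqrt\kappa\,\|w_j\|\,(\|w_j\|-\|w_{j+1}\|).$$
The first sum is therefore at most $1+2\sqrt\kappa$.

*Rule (5).* The second sum is at most $m+m\sum_ka_k$. Put
$$s_i^2=\|T^{2^i-1}w_0\|^2-\|T^{2^{i+1}-1}w_0\|^2 .$$
Lemma 1 gives $a_{2^{i+1}-2}\le(1+h)2^{-i}s_i$, so $\sum_ka_k\le2(1+h)\sum_{i\ge0}s_i$.

Let $J=\lceil\log_2(1+\kappa/h)\rceil$. Since $\sum s_i^2\le1$, the terms with $i<J$ total at most $\sqrt J$. Since $\|T\|\le\exp(-h/\kappa)$, we have $s_{J+l}\le\exp(-2^l)$, so the remaining terms total less than $1$. This gives the bound $5m(1+h)\sqrt J$.

*Rule (6).* The terms with $j\le m$ total at most $2+\sqrt h$, by (9). The remaining terms add up to the length of $w'$.

Let $n=\lceil h\rceil$. As $\|w'_0\|\le2$, the first $n$ cycles of $w'$ have length at most $2\sqrt{nh}\le1+2h$. By (9) and Lemma 1, the cycles with indices in $[n4^i,n4^{i+1})$ have length at most
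$$\sqrt{3n4^ih}\;\frac{1+h}{n4^i}\le\sqrt3\,(1+h)\,2^{-i}.$$
The third sum is thus at most $3+\sqrt h+2h+2\sqrt3(1+h)\le7(1+h)$, where we used $\sqrt h\le(1+h)/2$. ∎

## APPENDIX B. PROOF OF THEOREM 2

We repeatedly use the following consequence of (3):
$$\gamma\|e_t\|\le\|z_t\|+\|z_{t+1}\|.\tag{10}$$

The first lemma allows us to prescribe the compression errors.

**Lemma 2.** *Fix an error-driven rule, a sequence with $\|c_t\|\le\epsilon$, and admissible Hessians with $A_i\omega=\mu\omega$ for a common unit vector $\omega$. Let all $b_i=0$. Then some $x_0$ and some BEC produce exactly the errors $c_t$.*

*Proof.* The prescribed errors determine $u_t$ and $z_t$ independently of $x_0$. For $x_0=S\omega$, the corresponding compressor inputs are $v_t=A_tz_t+u_t+S\mu\rho^t\omega$. Since $0<\rho<1$, they are pairwise distinct for all but countably many $S$. Fix such an $S$, set $Q(v_t)=v_t+c_t$, and let $Q$ be the identity elsewhere. ∎

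For a parameter $3\le\ell\le\sqrt\kappa$, define
$$\lambda=1-2\eta/\ell^2\ge7/9,\qquad\theta=\eta/(4\ell).\tag{11}$$

**Lemma 3.** *Let $a,b$ be unit vectors with $\|a-b\|\le\eta/(2\ell)$. There is $G$ with $0\preceq G\preceq(L-\mu)I$ and range in $\mathrm{span}(a,b)$ such that $(I-\gamma(\mu I+G))a=\lambda b$.*

*Proof.* Put $g=\rho a-\lambda b$ and $\delta=\rho-\lambda\in[\eta/\ell^2,\,2\eta/\ell^2]$. Then $\langle g,a\rangle\ge\delta$ and
$$\|g\|^2=\delta^2+\rho\lambda\|a-b\|^2\le\eta\delta/4+\eta\delta/4 .$$
The matrix $G=gg^T/(\gamma\langle g,a\rangle)$ has norm at most $L/2\le L-\mu$ and satisfies $\gamma Ga=g$. ∎

Suppose first that $\min\{\sqrt\kappa,h\}<27$, and take $A_i=\mu I$. For (a), the choice $x_0=\Delta\mathbf 1/(2\mu)$ forces $\|z_1\|\ge\gamma\epsilon$. For (b), choose $c_t\perp u_t$ of length $\epsilon$. Then Lemma 2 and (10) give $\limsup\|z_t\|\ge\gamma\epsilon/2$, while $y_t\to x^\star=0$. Both bounds suffice.

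In the rest of this appendix, let
$$\ell=\tfrac19\min\{\sqrt\kappa,h\}\ge3,\qquad N=\lceil\ell^2/(4\eta)\rceil,\qquad d\ge4N+m .$$
Then $m\ge27$, $\lambda^{N-1}\ge1/2$ and $10^{-3}\Phi<\ell/100$. The next lemma builds periodic Hessians under which $N$ given errors add up coherently.

**Lemma 4.** *Let $\mathcal X$ be a subspace of dimension at most $N$. Let $\xi_0,\dots,\xi_{N-1}\in\mathcal X^\perp$ be orthonormal, and let $e_0,\dots,e_{N-1}$ satisfy $\langle e_t,\xi_t\rangle\ge0$. There are admissible $V_0,\dots,V_{m-1}$, equal to $\mu I$ on $\mathcal X$, for which (3) with $A_i=V_i$ gives*
$$\|z_N\|\ge\frac{\gamma\ell}{32N}\sum_{t<N}\langle e_t,\xi_t\rangle .$$

*Proof.* Choose orthonormal $g_1,\dots,g_{N+m-2}$ orthogonal to $\mathcal X$ and to all $e_t$ and $\xi_t$. Using Fejér's sine window, set
$$k_t=\sqrt{2/m}\sum_{j=1}^{m-1}\sin(\pi j/m)\,g_{t+j},\qquad a_t=\sqrt{1-\theta^2}\,k_t+\theta\xi_t .$$
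These are unit vectors, and $\langle k_{t-1},k_t\rangle=\cos(\pi/m)$. Since $1/m\le\eta/(9\ell)$,
$$\|a_t-a_{t-1}\|^2\le\frac{\pi^2}{m^2}+2\theta^2\le\Big(\frac{\pi^2}{81}+\frac18\Big)\frac{\eta^2}{\ell^2}\le\frac{\eta^2}{4\ell^2}.$$
For $1\le t<N$, let $G_t$ be given by Lemma 3 for the pair $(a_t,a_{t-1})$.

The plane $\mathrm{span}(a_{t-1},a_t)$ involves only $g_t,\dots,g_{t+m-1},\xi_{t-1},\xi_t$. Planes whose indices differ by a nonzero multiple of $m$ are therefore orthogonal. It follows that
$$V_i=\mu I+\sum_{t\equiv i\ (\mathrm{mod}\ m)}G_t$$
is admissible, equals $\mu I$ on $\mathcal X$, and satisfies $(I-\gamma V_t)a_t=\lambda a_{t-1}$.

Apply (7) with $w_j=\lambda^ja_{N-1-j}$. This gives $\|z_N\|\ge\frac12\gamma\theta\sum_t\langle e_t,\xi_t\rangle$, and $\theta/2\ge\ell/(32N)$. ∎

### B.1. Part (a)

We use three classical facts.

- **Urysohn's inequality** [16]. For a convex body $K\subset\mathbb R^n$, the Euclidean unit ball $B^n$ and a standard Gaussian vector $g$, we have $(\mathrm{vol}\,K/\mathrm{vol}\,B^n)^{1/n}\le\mathbb E\max_{x\in K}\langle g,x\rangle/\mathbb E\|g\|$.
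- **Gordon's bound** [17]. A standard Gaussian $p\times q$ matrix has expected spectral norm at most $\sqrt p+\sqrt q$.
- **Kronecker's theorem** [18]. If the entries of $\alpha\in\mathbb R^n$ are linearly independent over $\mathbb Q$, then $\{S\alpha:S\ge S_0\}$ is dense modulo $\mathbb Z^n$ for every $S_0$.

Suppose a rule keeps $\|z_t\|\le\ell\gamma\epsilon/100$ on all instances with $b_i=0$. By (10), $\|e_t\|\le\ell\epsilon$.

*Step 1: rounding forces errors in many directions.* Let $\tau=10^{-3}N^{-2}$ and $A=(1-\tau)\mu I+\tau\Lambda$. Here $\Lambda$ is an admissible diagonal matrix, chosen so that the diagonal entries $\nu_1,\dots,\nu_d$ of $I-\gamma A$ are algebraically independent over $\mathbb Q$. Almost every choice has this property.

Run the rule with all $A_i=A$ and $x_0=S\mathbf 1$. Then $y_t=S\bar y_t$, where $\bar y_t=(\nu_j^t)_j$. The Vandermonde vectors $\bar y_0,\dots,\bar y_{N-1}$ are linearly independent. Let $P$ project onto their orthogonal complement.

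Let $\mathcal E$ be the set of $d\times N$ matrices $E$ such that $\|PE\|_*\le0.4N\epsilon$ and each column of $(I-P)E$ has norm at most $\ell\epsilon$. Put $n=(d-N)N$. The nuclear norm is dual to the spectral norm, $\mathbb E\|g\|\ge\sqrt{n-1}$, and $(\mathrm{vol}\,B^n)^{1/n}\le\sqrt{2\pi\mathrm e/n}$. The first two facts therefore give
$$\mathrm{vol}\,\mathcal E\le\left[\frac{0.4N\epsilon\sqrt{2\pi\mathrm e}\,(\sqrt d+\sqrt N)}{n-1}\right]^n(2\ell\epsilon)^{N^2}.$$
Recall that $\epsilon=\Delta\sqrt d/2$. As $d\to\infty$, the bracket tends to $0.2\sqrt{2\pi\mathrm e}\,\Delta<0.83\Delta$, while the last factor grows polynomially. Hence $\mathrm{vol}\,\mathcal E<\Delta^{dN}$ for $d\ge d_0(N,\ell)$.

By (3), the linear map from $E=(e_0,\dots,e_{N-1})$ to $(z_1,\dots,z_N)$ is block triangular with diagonal blocks $-\gamma I$. The image of $\mathcal E$ is thus compact and has volume less than $(\gamma\Delta)^{dN}$. Modulo $\gamma\Delta\mathbb Z^{dN}$, it misses a nonempty open set.

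Whatever the rule does, $x_t\in x_0+\gamma\Delta\mathbb Z^d$. Consequently
$$z_t\equiv S(\mathbf 1-\bar y_t)\pmod{\gamma\Delta\mathbb Z^d}.$$
The numbers $1-\nu_j^t$, for $1\le j\le d$ and $1\le t\le N$, are linearly independent over $\mathbb Q$. By Kronecker's theorem, there are arbitrarily large $S$ for which the run has $E\notin\mathcal E$. For these $S$ we have $\|PE\|_*>0.4N\epsilon$.

*Step 2: these directions were never queried.* Let $\mathcal X=\mathrm{span}(x_0,\dots,x_{N-1})$, and let $P_S$ project onto $\mathcal X^\perp$. Since $z_t$ is bounded, $x_t/S\to\bar y_t$, and hence $P_S\to P$ as $S\to\infty$. As $E$ is also bounded, we can fix $S$ with $\|P_SE\|_*\ge0.39N\epsilon$.

Take a polar decomposition $P_SE=\Xi Y$, where $Y\succeq0$ and $\Xi$ has orthonormal columns $\xi_t\in\mathcal X^\perp$. Then $\langle e_t,\xi_t\rangle=Y_{tt}\ge0$, and these numbers sum to $\|P_SE\|_*$. Lemma 4 supplies Hessians $V_i$ for which the same $e_t$ give $\|z_N\|>\ell\gamma\epsilon/83$.

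*Step 3: change the Hessians.* We finish with a resisting-oracle argument in the style of Nemirovski and Yudin. The matrices $A'_i=(1-\tau)V_i+\tau\Lambda$ are admissible and agree with $A$ on $\mathcal X$. By induction on $t<N$, the rule observes the same values and gradients on the instance $(A'_i,x_0)$. It therefore produces the same $e_0,\dots,e_{N-1}$.

Since $\gamma\|A'_i-V_i\|\le\tau$ and all factors in (3) are contractions, replacing $V_i$ by $A'_i$ changes $z_N$ by at most $N^2\tau\ell\gamma\epsilon$. On the new instance,
$$\|z_N\|>\Big(\frac1{83}-\frac1{1000}\Big)\ell\gamma\epsilon>\frac{\ell\gamma\epsilon}{100},$$
which is a contradiction. ∎

### B.2. Part (b)

Fix a unit vector $\omega$ and consider the time windows $[jNm,\,jNm+N)$, $j\ge0$. Inside a window, prescribe $c_t=\epsilon\xi_t$, where $\xi_t$ is a unit vector orthogonal to $\omega$, to $u_t$, and to the earlier $\xi_s$ of that window. Elsewhere set $c_t=0$. The resulting $e_t$ do not depend on the instance, and $\langle e_t,\xi_t\rangle=\epsilon$ inside the windows.

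If $(e_t)$ is unbounded, take $A_i=\mu I$. Then $(z_t)$ is unbounded by (10).

Otherwise, apply Lemma 4 to each window with $\mathcal X=\mathrm{span}(\omega)$. By compactness, the resulting tuples of Hessians converge along a subsequence to an admissible tuple $(A_i)$ with $A_i\omega=\mu\omega$. For this tuple, $z_{jNm+N}$ equals a contraction of $z_{jNm}$ plus the response to window $j$. Along the subsequence, that response has norm at least $\ell\gamma\epsilon/32-o(1)$. Hence $\limsup\|z_t\|\ge\ell\gamma\epsilon/64$.

In either case, Lemma 2 realizes the errors by a BEC, and $y_t\to x^\star=0$. ∎

## APPENDIX C. PROOF OF THEOREM 3

### C.1. Lower bounds

Append a coordinate on which every Hessian equals $\mu$. By Lemma 2, we may then prescribe any errors of norm at most $\epsilon$. In particular, $R\ge1$ because $z_1=-\gamma c_0$.

Consider a block of $n>r$ consecutive times that starts with zero memory. Errors $c_t=\epsilon\alpha_t\omega$, with $\alpha\in\mathbb R^n$ and a unit vector $\omega$, produce $e_t=\epsilon(K\alpha)_t\omega$ within the block. Here $K$ is lower triangular with unit diagonal.

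Let $\Gamma$ bound $\|K\|$ over all blocks. Applying (10) to a single nonzero error shows that the entries of $K$ have magnitude at most $2R$, so $\Gamma=2nR$ is always valid. For an untuned rule, only finitely many matrices $K$ occur, and $\Gamma$ can be taken independent of $\kappa$.

The vectors $\alpha$ that leave zero memory at the end of the block form a subspace of codimension at most $r$. Since $\det K=1$, the $(r+1)$-st largest singular value of $K$ is at least $\Gamma^{-r/(n-r)}$. By the Courant–Fischer theorem, the subspace contains a unit vector with $\|K\alpha\|\ge\Gamma^{-r/(n-r)}$.

Use such a vector in each of many consecutive blocks. The blocks do not interact, so we can choose each direction $\omega$ to maximize its block's contribution to the sum in (7). Letting the number of blocks grow, we obtain, for every trajectory with $\|w_0\|=1$,
$$R\ge\Gamma^{-r/(n-r)}\sum_{k\ge0}W_{kn},\qquad W_j=\min_{\|\alpha\|=1}\Big\|\sum_{l=0}^{n-1}\alpha_lw_{j+l}\Big\|.\tag{12}$$

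Let $g,g_0,\dots,g_{m-1}$ be orthonormal. By Lemma 3, for each $3\le\ell\le\sqrt\kappa$ and $\lambda,\theta$ as in (11), the sequence
$$w_j=\lambda^j\big(\sqrt{1-\theta^2}\,g+\theta g_{j\bmod m}\big)\tag{13}$$
is a trajectory. Below, $c$ and $C$ denote positive constants depending only on $m$ and $\eta$.

*Case $r<m$.* Take $n=m$ and $\ell=\sqrt\kappa$. The coordinates along the $g_i$ give $W_{km}\ge\theta\lambda^{(k+1)m}$. The sum in (12) is then at least
$$\frac{\theta\lambda^m}{m(1-\lambda)}\ge\frac{(7/9)^m}{8m}\sqrt\kappa .$$
For an untuned rule, this gives $R=\Omega(\sqrt\kappa)$. In general, $\Gamma=2mR$ gives $R^{m/(m-r)}\ge c\sqrt\kappa$.

*Case $r=m$.* Take $n=m+1$ and $J=\lfloor\log_2\sqrt\kappa\rfloor-1$. As in the path-length bound of [13], we combine geometrically spaced time scales. Form the direct sum of the trajectories (13) for $\ell=2^i$, $2\le i\le J+1$, and divide it by $\sqrt J$. Write $\lambda_i=1-2\eta4^{-i}$.

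Fix $2\le i\le J$, $j\le4^i$ and $\alpha\in\mathbb R^{m+1}$. Put
$$\Psi=\sqrt J\,\Big\|\sum_{l=0}^m\alpha_lw_{j+l}\Big\|,\qquad p(\lambda)=\sum_{l=0}^m\alpha_l\lambda^l .$$
We have $\lambda_{i+1}^j\ge\lambda_i^j\ge c$. Reading off the coordinates of summands $i$ and $i+1$ therefore gives
$$|p(\lambda_i)|+|p(\lambda_{i+1})|\le C\Psi,\qquad|\alpha_l|\le C2^i\Psi\quad(0<l<m).$$
The divided difference of $p$ at $\lambda_i,\lambda_{i+1}$ thus has magnitude at most $C4^i\Psi$. It equals $\sum_{l\ge1}\beta_l\alpha_l$ with $l(7/9)^{l-1}\le\beta_l\le l$. Hence $|\alpha_m|\le C4^i\Psi$, and the bound on $p(\lambda_i)$ then gives $|\alpha_0|\le C4^i\Psi$.

We conclude that $W_j\ge c\,4^{-i}/\sqrt J$ for $j\le4^i$. Whenever $4^{i-1}\ge n$, the interval $(4^{i-1},4^i]$ contains at least $4^{i-1}/n$ multiples of $n$. For large $\kappa$, the sum in (12) is therefore at least $c\sqrt J$. This gives $R=\Omega(\sqrt{\log\kappa})$ for untuned rules and $R^{m+1}\ge c\sqrt{\log\kappa}$ in general.

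### C.2. Upper bounds

Theorem 1 gives all the upper bounds except the one in (b) for $3\le r<m$. For that case, we pack several errors into one vector at different scales.

Let $s=r-2$, $\beta=\kappa^{1/(2m)}$ and $n_t=ts\bmod m$. Call $t$ a *storing step* if $n_t+s\ge m$. Any $m$ consecutive steps include exactly $s$ storing steps. Starting from $\zeta_0=0$, define
$$\begin{aligned}\phi_t&=\beta^{-n_{t+1}}\zeta_t+c_t,&\zeta_{t+1}&=\beta^{n_{t+1}}c_t&&\text{at storing steps},\\ \phi_t&=\zeta_t+c_t,&\zeta_{t+1}&=\beta^s\phi_t&&\text{at other steps}.\end{aligned}$$
The quantity $\beta^{-n_t}\|\zeta_t\|$ is at most $\epsilon$ after a storing step and grows by at most $\epsilon$ at any other step. It is thus always at most $m\epsilon$, which implies $\|\phi_t\|\le(m+1)\beta^{m-s}\epsilon$.

Before step $t$, keep $\zeta_t$ and the vectors $\phi_j$ of the storing steps $j\in[t-m,t-1]$. The recursion can be reversed:
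$$\zeta_j=\beta^{n_{j+1}}\phi_j-\zeta_{j+1}\ \text{ at storing steps},\qquad\zeta_j=\beta^{-s}\zeta_{j+1}-c_j\ \text{ otherwise}.$$
For $t\ge m$, run it backwards from $\zeta_t$ with the terms $c_j$ omitted. This gives an estimate $\hat\zeta_{t-m+1}$ with error at most $m\epsilon$.

Set $\hat\phi_{t-m}=\phi_{t-m}$ if $t-m$ is a storing step, and $\hat\phi_{t-m}=\beta^{-s}\hat\zeta_{t-m+1}$ otherwise. For $t<m$, set it to zero. In all cases, $\chi_t=\phi_{t-m}-\hat\phi_{t-m}$ has norm at most $m\beta^{-s}\epsilon$.

Finally, put $\psi_t=\phi_t-\hat\phi_{t-m}$, keep $\psi_{t-1}$ in memory, and use
$$u_t=(\phi_t-c_t)-\hat\phi_{t-m}-\psi_{t-1}.$$
Since $\phi_t-c_t$ is a multiple of $\zeta_t$, this is a linear rule with $s+2=r$ memory vectors. It satisfies
$$e_t=\psi_t-\psi_{t-1}=(\phi_t-\phi_{t-1}-\phi_{t-m}+\phi_{t-m-1})+(\chi_t-\chi_{t-1}).$$
The bounds of Appendix A hold for arbitrary bounded sequences. Apply the bound for (6) to $\phi$ and the bound for (4) to $\chi$. As $\sqrt\kappa=\beta^m$,
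$$R\le7(1+h)(m+1)\beta^{m-s}+(1+2\beta^m)\,m\beta^{-s}\le17m(1+h)\,\kappa^{\frac{m-r+2}{2m}}.\qquad∎$$
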